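# Divergence Estimation for Arbitrary Distributions Via Nearest-Neighbor Tours

Claude

*Autonomous unpublished manuscript*

**Abstract**—An estimator of divergence is constructed from the runs of sample labels along a nearest-neighbor tour of two pooled samples. It has no tuning parameter and uses neither densities nor the dimension. Its expectation never exceeds the true divergence, whatever the distributions and the sample sizes. It is strongly consistent for every pair of distributions on every separable metric space, and mean-square consistent whenever the divergence is finite. Because the bias has one sign, the metric can be chosen by maximizing the estimate. This yields a distribution-free lower confidence bound and an oracle inequality. In $\mathbb R^d$ it yields an affine-invariant estimator whose convergence exponent depends on the number of linear features in the likelihood ratio, and not on $d$.

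**Index Terms**—Divergence, Kullback–Leibler, metric learning, metric space, nearest-neighbor tour, negative dependence, runs, universal estimation.

## I. INTRODUCTION

### A. Estimating Divergence Without Assumptions

Let $P$ and $Q$ be probability distributions on a measurable space $S$. Their likelihood ratio $r:S\to[0,\infty]$ is the quotient of their densities with respect to $P+Q$. Their divergence, in nats, is

$$D=D(P\|Q)=\mathbb E_P[\log r]\in[0,\infty].\tag{1}$$

We wish to estimate $D$ from independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, drawn i.i.d. from $P$ and $Q$.

For densities on $\mathbb R^d$, Wang, Kulkarni, and Verdú [25] estimate $D$ by comparing two $k$-nearest-neighbor ($k$-NN) distances at each $X_i$. Since $k$ may be fixed, nothing has to be tuned. Three difficulties remain. Consistency requires densities in a known dimension, together with regularity conditions. The estimator overestimates on skewed data, so a large estimate need not indicate a large divergence. Finally, its accuracy depends on a metric, although $D$ does not. Against overestimation, [25, Sec. III-B] proposes counting both samples within a common radius, or whitening the data. Both proposals are supported there by simulation.

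We start from the common-radius idea and add the rule that *each point may serve as a neighbor only once*. The neighbor graph becomes a tour, and all three difficulties can be resolved.

1. The resulting estimator satisfies $\mathbb E[\hat D]\le D$ for all $P,Q,n,m$, with no error term (Theorem 1).
2. It converges almost surely to $D$ for all $P,Q$ on any separable metric space (Theorem 3).
3. Maximizing it over a family of metrics achieves the error bound of the best metric in the family, at a cost logarithmic in the number of tours (Theorems 5 and 6).

### B. Earlier Methods

The $k$-NN estimator has been studied further by Bulinski and Dimitrov [4] and by Zhao and Lai [28], and an efficient weighted version is due to Berrett and Samworth [2]. These works assume regular densities on $\mathbb R^d$. Noshad *et al.* [17] count labels among the $k$ nearest points of the pooled sample. With $N=n+m$ observations and a tuned $k\to\infty$, they obtain error $N^{-\beta/(\beta+d)}$ for $\beta$-Hölder densities bounded above and below. They ask for a direct procedure that does not need a growing $k$. Holzmann and Meister [10] require smoothness only of $r$, and reach the parametric rate for $\beta>d/2$ with a suitable bandwidth. Noh *et al.* [16] learn a metric that reduces the bias of the NN estimator under parametric models. In high dimension, NN rules suffer from hubs, which are points that neighbor many others [19]. In infinite dimension they can be inconsistent [5].

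Variational estimators [15], [18], [23] are lower bounds in expectation when their test function is fitted on separate data. They are tight only if that function approximates the likelihood ratio. Universal consistency can be obtained by letting a function class or a partition grow slowly enough, but the growth must then be chosen. Stein and de Frutos [22] give a rank-based lower approximation of the divergence on the line, which also has a resolution parameter. To our knowledge, no earlier estimator has properties 1 and 2 without such a choice.

Several of our ingredients are known. Runs of labels have been used for two-sample testing on the line [24], on spanning trees [7], and on Hamiltonian paths [3]. The normalized *number* of runs converges to a functional other than $D$ [1], [9]; we use their *lengths*. Harmonic or digamma weights for counts appear in [14], [21], [25], [27]. Expansions of divergences in polynomials of the label probability appear in [26].

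### C. The Tour Estimator

List the pooled observations in uniformly random order as $W=(W_1,\dots,W_N)$. Put $Z_i=1$ if $W_i$ is an $X$, and $Z_i=0$ otherwise.

*Definition 1:* A *tour* is a permutation $\sigma$ of $\{1,\dots,N\}$ consisting of a single cycle. It is *blind* if it is a measurable function of $W$ and, possibly, of randomness independent of $(W,Z)$. If $S$ has a metric or pseudometric, the *NN tour* $\sigma_{\rm NN}$ starts at $W_1$, moves repeatedly to the nearest unvisited point, and finally returns to $W_1$. Ties go to the smaller index.

For each $i$ with $Z_i=1$, let $L_i$ be the number of consecutive $X$'s that immediately follow $W_i$ on the tour. Let $K_i$ be the number of consecutive $Y$'s that immediately follow it. One of the two is zero. Write

$$H(\ell)=\sum_{j=1}^{\ell}\frac1j,\qquad h_n(\ell)=\sum_{j=1}^{\ell}\frac{\theta^j}{j},\qquad \theta=1-\frac1n .$$

The estimator is

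$$\hat D(\sigma)=\frac1n\sum_{i:Z_i=1}\big[h_n(L_i)-H(K_i)\big]+\log\frac{m+1}{n}.\tag{2}$$

For $\sigma_{\rm NN}$ it takes $O(N^2)$ distance evaluations.

To motivate (2), suppose that the labels following a point $x$ were independent and equal to 1 with probability

$$\eta(x)=\frac{n\,r(x)}{n\,r(x)+m},\tag{3}$$

where $\eta=1$ if $r=\infty$. Then $L$ and $K$ would be geometric, and

$$\mathbb E[H(L)-H(K)]=\sum_{j\ge1}\frac{\eta^j-(1-\eta)^j}{j}=\log r(x)+\log\frac nm .\tag{4}$$

The count statistic in [25, eqs. (25), (26)] has this form, with neighbors listed by distance and the nonzero count reduced by one. Under independent labels, that shift changes the mean to $(1-\eta)\log\eta-\eta\log(1-\eta)$. We therefore remove the shift, and we replace the distance ordering by a tour. The discount $\theta$ compensates for the fact that $n$ and $m$ are fixed.

### D. Paper Organization

Section II treats a single tour. Section III treats the choice of the metric. Section IV gives examples. The proofs are in the Appendix.

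## II. ANALYSIS

Our first result is a finite-sample inequality. The tour may be designed with full knowledge of $P$ and $Q$, provided that it does not see the labels.

*Theorem 1:* For all $P,Q$ on any measurable space, all $n,m\ge1$, and every blind tour $\sigma$,

$$\mathbb E[\hat D(\sigma)]\le D(P\|Q).\tag{5}$$

The next result determines, within an additive constant when $n\ge H(m)$, how much divergence the best tour recovers. Define

$$D_m=\mathbb E_P\big[\log\min\{r,m+1\}\big].$$

*Theorem 2:* For all $P,Q,n,m$,

$$D_m-5-\frac{H(m)}n\ \le\ \sup_{\sigma\ \rm blind}\mathbb E[\hat D(\sigma)]\ \le\ D_m+\frac1e .\tag{6}$$

The lower bound holds for the tour that sorts the points by increasing $r$, with ties broken at random.

Only the ordering induced by $r$ is needed here, not its values. Moreover, no method can certify much more than $D_m$, by an argument of McAllester and Stratos [13]. Indeed, $Q'=(mQ+P)/(m+1)$ satisfies $Q'^{\,m}\ge Q^m/e$ and $D(P\|Q')\le D_m+\log2$. Hence a lower confidence bound that has level $1-\delta$ for all pairs exceeds $D_m+\log 2$ with probability at most $e\delta$ under $(P,Q)$.

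The NN tour, which uses no knowledge of $r$, recovers all of the divergence in the limit. From now on, limits are taken as $n,m\to\infty$ subject to

$$1/\kappa\le n/m\le\kappa\tag{7}$$

for an arbitrary fixed $\kappa\ge1$. This can always be arranged by discarding part of the larger sample.

*Theorem 3:* Let $P$ and $Q$ be any Borel probability measures on a separable metric space. Then

$$\hat D(\sigma_{\rm NN})\to D(P\|Q)\quad\text{almost surely},\tag{8}$$

whether the divergence is finite or infinite. If it is finite, then also $\mathbb E[(\hat D(\sigma_{\rm NN})-D)^2]\to0$.

The theorem covers atoms, singular measures, arbitrary tails, and laws of random functions. It also covers mutual information. From $3n$ observed pairs, keep $n$ as a sample from the joint law, and recombine the others into $n$ independent draws from the product of the marginals.

## III. ADAPTIVE CHOICE OF THE METRIC

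### A. Searching Over Tours

By Theorem 1, a poor tour produces only downward bias. Among several tours, one should therefore prefer the largest estimate. We now bound the price of this selection.

For $1\le s\le N$, let

$$u_s=\frac1N\sum_{i=1}^N\prod_{l=0}^{s-1}Z_{\sigma^l(i)},\qquad v_s=\frac1N\sum_{i=1}^N\prod_{l=0}^{s-1}\big(1-Z_{\sigma^l(i)}\big).$$

These are the fractions of windows of $s$ consecutive points that contain only $X$'s, or only $Y$'s. Put $p=n/N$ and $q=m/N$. Exactly $Nu_{j+1}$ of the $X$'s have $L_i\ge j$, and exactly $N(v_j-v_{j+1})$ have $K_i\ge j$. Since $v_1=q$ and $v_N=0$, summation by parts gives

$$p\hat D(\sigma)=\sum_{s=2}^N\left[\frac{\theta^{s-1}u_s}{s-1}+\frac{v_s}{s(s-1)}\right]-q+p\log\frac{m+1}n.\tag{9}$$

The divergence has a parallel expansion. For $x\in[0,1]$,

$$-x\log(1-x)=\sum_{s\ge2}\frac{x^s}{s-1},\qquad x\log x+1-x=\sum_{s\ge2}\frac{(1-x)^s}{s(s-1)}.\tag{10}$$

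Let $\mu=pP+qQ$, so that $\eta=p\,dP/d\mu$. With $a_s=\int\eta^s\,d\mu$ and $b_s=\int(1-\eta)^s\,d\mu$, we obtain

$$pD=\sum_{s\ge2}\left[\frac{a_s}{s-1}+\frac{b_s}{s(s-1)}\right]-q+p\log\frac mn.\tag{11}$$

A *blind family* $\mathcal T$ is a nonempty set of tours determined as in Definition 1. Suppose that $|\mathcal T|\le M$ for every value of $W$. For $0<\delta<1$, set

$$\varepsilon=\frac1N\log\frac{8MN^2}{\delta},\qquad \hat D(\mathcal T)=\max_{\sigma\in\mathcal T}\hat D(\sigma).\tag{12}$$

Let $\underline u_s=(\sqrt{u_s}-2\sqrt{s\varepsilon})_+^2$, define $\underline v_s$ in the same way, and put

$$\underline D(\mathcal T)=\max_{\sigma\in\mathcal T}\ \frac1p\sum_{s=2}^N\left[\frac{\underline u_s}{s-1}+\frac{\underline v_s}{s(s-1)}\right]-\frac mn+\log\frac mn.\tag{13}$$

*Theorem 4:* a) For all $P,Q,n,m$, we have $\underline D(\mathcal T)\le D$ with probability at least $1-\delta$.

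b) Let $S$ be a separable metric space and let $\delta$ be fixed. Suppose that $\mathcal T$ contains $\sigma_{\rm NN}$ and that $\log M=O(N^{1-c})$ for some $c>0$. Then, for all $P$ and $Q$, both $\hat D(\mathcal T)$ and $\underline D(\mathcal T)$ converge to $D$ almost surely.

Part a) remains valid if only some members of $\mathcal T$ are examined, even if the labels guide the search.

To state rates, let $\Delta(x,y)=\min\{1,|\log r(x)-\log r(y)|\}$, with $\Delta(x,y)=0$ whenever $r(x)=r(y)$. The *roughness* of a tour is

$$\mathcal E(\sigma)=\left(\frac1N\sum_{i=1}^N\Delta(W_i,W_{\sigma(i)})^4\right)^{1/2}.\tag{14}$$

It is of second order in the increments of $\log r$.

*Theorem 5:* Assume (7), and suppose that $\mathbb E_P[r^\alpha]+\mathbb E_Q[r^{-\alpha}]\le B$ for some $\alpha>4$. If $N\ge3$ and $\varepsilon\le(\log N)^{-4}$, then with probability at least $1-\delta$,

$$|\hat D(\mathcal T)-D|\le C\left(\min_{\sigma\in\mathcal T}\mathcal E(\sigma)+\sqrt\varepsilon\right).\tag{15}$$

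The constant $C$ depends only on $\alpha$, $B$, and $\kappa$.

Suppose, for example, that $\log r$ is $\beta$-Hölder on a bounded metric space with covering numbers $O(h^{-k})$. Lemma 4 in the Appendix gives $\mathcal E(\sigma_{\rm NN})=O(\tau_N)$, where

$$\tau_N=\left(\frac1N\sum_{j=1}^Nj^{-4\beta/k}\right)^{1/2}=\begin{cases}O(N^{-2\beta/k}),&k>4\beta,\\ O(\sqrt{\log N/N}),&k=4\beta,\\ O(N^{-1/2}),&k<4\beta.\end{cases}\tag{16}$$

Thus the NN tour alone has error $O(N^{-2\beta/k}+\sqrt{\log N/N})$ with probability at least $1-1/N$. This improves on the rate of [17], without densities and without knowledge of $\beta$ or $k$. We make no minimax claim for this rate.

### B. An Affine-Invariant Estimator

Let $S=\mathbb R^d$. For a $d\times d$ matrix $A$, possibly singular, let $\sigma_A$ be the NN tour for the pseudometric $\|A(x-y)\|$. Whitening amounts to one choice of $A$. We use all of them:

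$$\hat D_{\rm aff}=\max_A\hat D(\sigma_A).$$

*Theorem 6:* The estimator $\hat D_{\rm aff}$ is invariant under invertible affine maps of the data. It converges almost surely to $D$ for all $P,Q$ on $\mathbb R^d$.

Assume in addition (7), the moment condition of Theorem 5, $N\ge3$, and $11d^2(\log N)^5\le N$. Suppose that

$$|\log r(x)-\log r(y)|\le\|A(x-y)\|^\beta\quad\text{for all }x,y,$$

for some $\beta\in(0,1]$ and some $A$ of rank $k\ge1$. Let $R$ be the diameter of $\{AW_1,\dots,AW_N\}$. Then, with probability at least $1-1/N$,

$$|\hat D_{\rm aff}-D|\le C\left(R^{2\beta}\tau_N+d\sqrt{\frac{\log N}N}\right),\tag{17}$$

where $C$ depends only on $\alpha$, $B$, and $\kappa$.

The data may fill all $d$ dimensions. Only the $k$ directions along which $r$ varies affect the exponent. The result is statistical: there are at most $N^{5d^2}$ distinct tours $\sigma_A$, and we give no efficient algorithm for the exact maximum.

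## IV. EXAMPLES

*Example 1 (A hub):* Fix $T>1$. Let $P$ and $Q$ put masses $T^{-2}$ and $T^{-2}e^{-T}$ at the origin of $\mathbb R^d$, and spread their remaining mass uniformly on the unit sphere. Then $D\le1/T$.

Suppose that $L_i$ and $K_i$ in (2) were computed by listing the other points in order of distance from $W_i$, with ties broken at random. For fixed $N$ and $d\to\infty$, the distances between points on the sphere tend to $\sqrt2$. Every list therefore begins with the points at the origin. If we then let $n=m\to\infty$, the calculation (4) shows that the mean estimate tends to $T$.

The tour estimator has mean at most $1/T$ by Theorem 1. The NN tour leaves the origin at most once, so $\mathcal E^2\le2/N$. By Theorem 5, its error is $O(\sqrt{\log N/N})$ with high probability, uniformly in $d$.

*Example 2 (Skewed Gaussians):* In [25, Figs. 5 and 6], $P$ and $Q$ are Gaussian with a common, nearly singular covariance matrix, in dimensions 10 and 25. For any Gaussian pair with a common nonsingular covariance, $\log r$ is affine. It has law $\mathcal N(D,2D)$ under $P$ and $\mathcal N(-D,2D)$ under $Q$. Theorem 6 applies with $k=\beta=1$, and $R=O(\sqrt{\log N})$ with high probability. The error is therefore

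$$O\left(\frac{\log N+d\sqrt{\log N}}{\sqrt N}\right)$$

with high probability. The constant depends only on $D$ and $\kappa$, however skewed the covariance is.

## APPENDIX

### A. Auxiliary Results

Lemma 1 is a classical property of conditioned Bernoulli variables [11], and Lemma 2 is a variant of the tail bound in [8]. The covering argument in Lemma 4a) is familiar from [12], [20]. We include the proofs.

*Lemma 1:* Let $r_1,\dots,r_N\ge0$. Let $Z$ be distributed on $\{z\in\{0,1\}^N:\sum z_i=n\}$ with probabilities proportional to $\prod r_i^{z_i}$, and put $\pi_i=\mathbb EZ_i$. For every set $I$ of indices,

$$\mathbb E\prod_{i\in I}Z_i\le\prod_{i\in I}\pi_i,\qquad \mathbb E\prod_{i\in I}(1-Z_i)\le\prod_{i\in I}(1-\pi_i).$$

*Proof:* Fix $i\ne j$, and let $e_k$ be the elementary symmetric polynomials in the other weights. The values $11,00,10,01$ of $(Z_i,Z_j)$ have probabilities proportional to $r_ir_je_{n-2}$, $e_n$, $r_ie_{n-1}$, and $r_je_{n-1}$. Newton's inequality gives $e_{n-2}e_n\le e_{n-1}^2$, so $\mathrm{Cov}(Z_i,Z_j)\le0$.

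Conditioning on some coordinates leaves a law of the same form. Hence conditioning further coordinates to be 1, one at a time, can only decrease the probability that $Z_i=1$. The same holds with 0 in place of 1. The chain rule completes the proof. □

*Lemma 2:* Let $F=\sum_iF_i$ be a finite sum of $[0,1]$-valued functions of independent random variables. Suppose that each variable enters at most $s$ of the $F_i$. For $x>0$,

$$\mathbb P\big[\,|\sqrt F-\sqrt{\mathbb EF}|>\sqrt{sx}\,\big]\le2e^{-x}.$$

*Proof:* We may assume that $a=\mathbb EF>0$. Finner's inequality [6] states that $\mathbb E\prod G_i\le\prod(\mathbb EG_i^s)^{1/s}$ for nonnegative functions $G_i$ with this dependence structure. Consequently, for real $t$,

$$\mathbb Ee^{tF/s}\le\prod_i\big(\mathbb Ee^{tF_i}\big)^{1/s}\le\exp\big((e^t-1)a/s\big).$$

For $u>0$, take $e^t=\sqrt{u/a}$. Since $t\ge1-e^{-t}$, we have $tu-(e^t-1)a\ge(\sqrt u-\sqrt a)^2$. Markov's inequality therefore bounds $\mathbb P[F\ge u]$ for $u>a$, and $\mathbb P[F\le u]$ for $u<a$, by $\exp(-(\sqrt u-\sqrt a)^2/s)$. □

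*Lemma 3:* Let $x_1,\dots,x_s\in S$, $\eta_l=\eta(x_l)$, and $\omega=\max_{l,l'}\Delta(x_l,x_{l'})$. Then

$$0\le\frac1s\sum_l\eta_l^s-\prod_l\eta_l\le\frac{9\omega^2}s\sum_l\eta_l^{s/2}.$$

The same holds with $1-\eta$ in place of $\eta$.

*Proof:* The left side is the arithmetic–geometric mean inequality. The right side is immediate if $\omega\ge1/3$ or $\omega=0$. Otherwise all the $\log r(x_l)$ are finite. Put $y_l=-s\log\eta_l>0$, and let $y_*$ and $\bar y$ be the minimum and the mean of the $y_l$.

The derivative of $\log(-\log\eta)$ with respect to $\log r$ has modulus $(1-\eta)/(-\log\eta)\le1$. Thus $y_l\le e^\omega y_*\le\frac32y_*$. By Taylor's formula about $\bar y$,

$$\frac1s\sum_le^{-y_l}-e^{-\bar y}\le\tfrac12e^{-y_*}y_*^2(e^\omega-1)^2\le9\omega^2e^{-3y_*/4}.$$

Here we used $e^\omega-1\le1.2\,\omega$ and $y^2e^{-y/4}\le9$. Finally, $e^{-3y_*/4}\le\eta_l^{s/2}$ for every $l$. Exchanging the roles of the two samples gives the claim for $1-\eta$. □

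*Lemma 4:* Consider the NN tour of a pseudometric $\varrho$.

a) If a set has diameter at most $h$, then at most one step of length greater than $h$ starts in it.

b) Suppose that $\Delta\le\varrho^\beta$. Suppose also that, for every $h\in(0,R]$, the pooled sample can be covered by at most $(R/h)^k$ sets of diameter at most $h$. Then $\mathcal E(\sigma_{\rm NN})\le R^{2\beta}\tau_N$.

c) For all $P,Q$ on a separable metric space, $\mathcal E(\sigma_{\rm NN})\to0$ almost surely.

*Proof:* a) Whenever the tour leaves a point of the set other than the last one visited, an unvisited point lies within distance $h$.

b) No step is longer than $R$. By a), at most $(R/h)^k$ steps are longer than $h$. Hence the $j$th longest step has length at most $Rj^{-1/k}$. Substitute this in (14).

c) Fix $\gamma>0$ and let $\lambda=P+Q$. Partition $S$ into countably many Borel sets on each of which $\Delta\le\gamma$. A finite Borel measure on a metric space is inner regular with respect to closed sets. So there are closed subsets $F_1,\dots,F_t$ of distinct cells with $\lambda(S\setminus\bigcup F_j)<\gamma$. As $h\downarrow0$, the sets

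$$F^h=\bigcup_j\{x\in F_j:\varrho(x,F_l)>h\text{ for all }l\ne j\}$$

increase to $\bigcup F_j$. Fix $h>0$ with $\lambda(S\setminus F^h)<\gamma$. By separability, there is a Borel set $O\subset F^h$ with $\lambda(S\setminus O)<\gamma$ that is covered by a finite number $T$ of balls of radius $h/2$.

A step of length at most $h$ with both ends in $O$ has $\Delta\le\gamma$. By a), at most $T$ longer steps start in $O$. Each point outside $O$ belongs to only two steps. Therefore

$$\mathcal E(\sigma_{\rm NN})^2\le\gamma^4+\frac{T+2\,|\{i:W_i\notin O\}|}N.$$

By the strong law, the limit superior is at most $\gamma^4+2\gamma$ almost surely. Let $\gamma\to0$ along a sequence. □

### B. Proof of Theorem 1

We may assume that $P\ll Q$. Write $r_i=r(W_i)$ and $\pi_i=\mathbb E[Z_i\mid W]$. By conditioning on any auxiliary randomness, we may take $\sigma$ to be a function of $W$.

*Step 1: Remove the tour.* With respect to $Q^N$ times counting measure, $(W,Z)$ has density $\binom Nn^{-1}\prod r_i^{z_i}$ on $\{\sum z_i=n\}$. So Lemma 1 applies conditionally on $W$. Together with the arithmetic–geometric mean inequality, it gives, for $s\le N$,

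$$N\,\mathbb E[u_s\mid W]\le\sum_i\prod_{l=0}^{s-1}\pi_{\sigma^l(i)}\le\sum_i\frac1s\sum_{l=0}^{s-1}\pi_{\sigma^l(i)}^s=\sum_i\pi_i^s.$$

The equality holds because $\sigma$ is a permutation. In the same way, $N\,\mathbb E[v_s\mid W]\le\sum_i(1-\pi_i)^s$.

All coefficients of $u_s$ and $v_s$ in (9) are nonnegative. Using (10) and $\sum_i(1-\pi_i)=m$, we obtain

$$\mathbb E[\hat D(\sigma)\mid W]\le\frac1n\sum_i\pi_i\log\frac{\pi_i}{1-\theta\pi_i}+\log\frac{m+1}n.$$

By exchangeability and $\mathbb P[Z_1=1]=n/N$,

$$\mathbb E[\hat D(\sigma)]\le\mathbb E\left[\log\frac{(m+1)\pi_1}{n(1-\theta\pi_1)}\,\middle|\,Z_1=1\right].\tag{18}$$

*Step 2: Evaluate the discounted odds.* Let $e_k$ be the elementary symmetric polynomials in $r_2,\dots,r_N$. On $\{Z_1=1\}$ we have $r_1e_{n-1}>0$ almost surely, and

$$\pi_1=\frac{r_1e_{n-1}}{r_1e_{n-1}+e_n}.$$

Let $\Lambda=\sum_{j=1}^mr(Y_j)$. Given $W$ and $Z_1=1$, the other $X$'s occupy a given $(n-1)$-subset $I$ of $\{2,\dots,N\}$ with probability $\prod_{i\in I}r_i/e_{n-1}$. Each $n$-subset arises in $n$ ways by adding an index to such an $I$. Hence $\mathbb E[\Lambda\mid W,Z_1=1]=ne_n/e_{n-1}$. Since $\theta=1-1/n$,

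$$\frac{n(1-\theta\pi_1)}{\pi_1}=\frac{ne_n}{r_1e_{n-1}}+1=\frac{\mathbb E[r_1+\Lambda\mid W,Z_1=1]}{r_1}.$$

Insert this in (18) and apply Jensen's inequality to $-\log$. The result is

$$\mathbb E[\hat D(\sigma)]\le\mathbb E\log\frac{(m+1)\,r(X)}{r(X)+\Lambda},\tag{19}$$

where $X\sim P$ is independent of $\Lambda$.

*Step 3: Compare with the divergence.* The right side of (19) is the contrastive bound of [18], [23], evaluated at the true likelihood ratio, and the remaining argument is standard. Let $Y_0\sim Q$ be independent of $Y_1,\dots,Y_m$. By a change of measure and symmetry, with $0/0=0$,

$$\mathbb E\frac{m+1}{r(X)+\Lambda}=\mathbb E\frac{(m+1)\,r(Y_0)}{\sum_{j=0}^mr(Y_j)}\le1.\tag{20}$$

Since $\log t\le t-1$, the right side of (19) is at most $\mathbb E\log r(X)=D$. □

### C. Proof of Theorem 2

*Step 1: Upper bound.* Suppose first that $P\ll Q$. The integrand in (19) is at most $\log(m+1)$. Since $\log t\le t/e$, it is also at most

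$$\log r(X)+\frac1e\cdot\frac{m+1}{r(X)+\Lambda}.$$

By (20), $\mathbb E\hat D(\sigma)\le D_m+1/e$.

In general, keep the rule $\sigma$ fixed, replace $Q$ by $(1-t)Q+tP$, and let $t\downarrow0$. The expectation of the bounded statistic $\hat D(\sigma)$ converges. The likelihood ratios converge to $r$, so the reverse Fatou lemma gives the same bound.

*Step 2: Lower bound.* Attach independent uniform marks to the points, and order them lexicographically by $r$ and the mark. Regard $P$ and $Q$ as laws of marked points. Ties then have probability zero.

Condition on $X_1=x$, write $r_0=r(x)>0$, and let $L,K$ be the counts of this point. Let $u$ be the $P$-probability of coming after $x$. Unconditionally, $u$ is uniform on $[0,1]$. For $y$ after $x$, let $c(y)$ be the $P$-probability of lying between $x$ and $y$. For other $y$, let $c(y)=\infty$. The likelihood ratio is at least $r_0$ after $x$, so

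$$P[c\le t]=\min\{t,u\},\qquad Q[c\le t]\le t/r_0.\tag{21}$$

Put $w=n\min\{1,r_0/m\}$ and $\zeta=\min\{u,c(Y_1),\dots,c(Y_m)\}$. By (21), $\min_jc(Y_j)$ stochastically dominates $\xi r_0/m$, where $\xi$ is uniform on $[0,1]$. So $n\zeta$ stochastically dominates $u\xi w$.

Given the $Y$'s, $L$ is at least a binomial variable with parameters $n-1$ and $\zeta$. Therefore the conditional mean of $1/(1+L)$ is at most $1/(n\zeta)$. Jensen's inequality gives

$$\mathbb E\log(1+L)\ge\max\{0,\ \log w+\log u-1\}\ge\log^+w+\log u-1.$$

Also, $h_n(L)\ge H(L)-L/n\ge\log(1+L)-1$.

Next let $\zeta'=\min_{i\ge2}c(X_i)$. If $\zeta'<\infty$, then $K\le|\{j:c(Y_j)\le\zeta'\}|$. By (21),

$$\mathbb E[K;\zeta'<\infty]\le\frac m{r_0}\,\mathbb E[\zeta';\zeta'<\infty]\le\frac m{r_0n}\le\frac1w.$$

Since $H(K)\le\log(1+2K)$, Jensen's inequality gives $\mathbb E[H(K);\zeta'<\infty]\le\log3+\log^+(1/w)$.

Now average over $X_1$. The event $\zeta'=\infty$ has probability $1/n$, and $K\le m$ always. As $\mathbb E\log u=-1$,

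$$\mathbb E\hat D(\sigma)\ge\mathbb E\log\frac{(m+1)w}n-3-\log3-\frac{H(m)}n.$$

Finally, $(m+1)w/n\ge\min\{r_0,m+1\}$, which proves (6). □

### D. Bounds Uniform Over a Family of Tours

Write $\eta_i=\eta(W_i)$, and define

$$\hat a_s=\frac1N\sum_i\eta_i^s,\qquad \bar u_s=\frac1N\sum_i\prod_{l=0}^{s-1}\eta_{\sigma^l(i)}.$$

Define $\hat b_s$ and $\bar v_s$ in the same way from $1-\eta$.

*Lemma 5:* There is an event $G$ of probability at least $1-\delta$ on which, for all $\sigma\in\mathcal T$ and $2\le s\le N$,

$$|\sqrt{u_s}-\sqrt{\bar u_s}|\le\sqrt{s\varepsilon},\qquad|\sqrt{\hat a_s}-\sqrt{a_s}|\le\sqrt\varepsilon,\tag{22}$$

and the same inequalities hold for $v_s,\bar v_s,\hat b_s,b_s$.

*Proof:* Consider first the model in which the pairs $(W_i,Z_i)$ are i.i.d., with $W_i\sim\mu$ and $\mathbb P[Z_i=1\mid W_i]=\eta_i$. Given $W$ and any auxiliary randomness, the family $\mathcal T$ is fixed and the labels are independent. Each label enters $s$ windows of length $s$.

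Apply Lemma 2 with $x=N\varepsilon$, conditionally to $Nu_s$ and $Nv_s$, and unconditionally to the i.i.d. sums $N\hat a_s$ and $N\hat b_s$. By the union bound, some inequality fails with probability at most $(N-1)(4M+4)e^{-N\varepsilon}$.

Our sampling model is this model conditioned on $\sum Z_i=n$. That event has probability at least $1/(N+1)$, because $n$ is a mode of the binomial law with parameters $N$ and $p$. The failure probability in our model is therefore at most $8MN^2e^{-N\varepsilon}=\delta$. □

Let $D^{[J]}\le D$ be the value obtained from (11) by keeping only the terms with $s\le J$. Put

$$c_s=a_s+b_s,\qquad\Xi_J=\sum_{s=2}^J\sqrt{\frac{\varepsilon c_s}s}+J\varepsilon.$$

*Lemma 6:* There is an absolute constant $C$ such that, on $G$, for all $\sigma\in\mathcal T$ and $2\le J\le N$,

$$p\big(\hat D(\sigma)-D^{[J]}\big)\le C\left[\Xi_J+(a_J+J\varepsilon)\log N+\frac{b_J}J\right]+\frac1m,\tag{23}$$

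$$p\big(D^{[J]}-\hat D(\sigma)\big)\le C\left[\Xi_J+\mathcal E(\sigma)\left(\sum_{s=2}^Js\sqrt{c_s}+J^2\sqrt\varepsilon\right)\right].\tag{24}$$

Inequality (23) also holds with $\underline D(\mathcal T)$ in place of $\hat D(\sigma)$.

*Proof:* We have $\bar u_s\le\hat a_s$ by Lemma 3. So (22) gives

$$\sqrt{u_s}\le\sqrt{a_s}+2\sqrt{s\varepsilon},\qquad\sqrt{v_s}\le\sqrt{b_s}+2\sqrt{s\varepsilon}.\tag{25}$$

In (9), replace $\theta$ by 1. By (25), the terms with $s\le J$ exceed those of (11) by at most $C\Xi_J$ in total. Since $u_s$ and $v_s$ are nonincreasing in $s$, the remaining terms sum to at most

$$u_J\log N+\frac{v_J}J\le(2a_J+8J\varepsilon)\log N+\frac{2b_J}J+8\varepsilon.$$

The logarithmic terms in (9) and (11) differ by at most $1/m$. This proves (23). The same argument applies to (13), since $\underline u_s\le u_s$ and $\underline v_s\le v_s$.

For (24), apply Lemma 3 to each window of length $s$. By the triangle inequality, the oscillation $\omega$ of a window is at most the sum of $\Delta$ over its steps. Thus the average of $\omega^4$ over the windows is at most $s^4\mathcal E(\sigma)^2$. The average of $(s^{-1}\sum_l\eta_l^{s/2})^2$ over the windows is at most $\hat a_s$. By the Cauchy–Schwarz inequality,

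$$\hat a_s-\bar u_s\le9s^2\sqrt{\hat a_s}\,\mathcal E(\sigma).$$

Inequalities (22) also give $u_s\ge\bar u_s-2\sqrt{s\varepsilon\bar u_s}$ and $\hat a_s\ge a_s-2\sqrt{\varepsilon a_s}$. Combining these bounds,

$$u_s\ge a_s-4\sqrt{s\varepsilon a_s}-2s\varepsilon-9s^2\big(\sqrt{a_s}+\sqrt\varepsilon\big)\mathcal E(\sigma).\tag{26}$$

The same holds for $v_s$ and $b_s$.

Drop the terms with $s>J$ from (9). In each remaining term the discount costs

$$\frac{(1-\theta^{s-1})u_s}{s-1}\le\frac pn=\frac1N\le\varepsilon.$$

Summing (26) and its counterpart with the weights of (11) proves (24). □

### E. Proofs of Theorems 3 and 4

On $G$, (25) gives $\underline u_s\le a_s$ and $\underline v_s\le b_s$. Comparing (13) with (11) proves Theorem 4a).

We next prove Theorem 4b), which contains (8) as the case $M=1$.

*Step 1: Uniform control of the series.* We have $a_s=p\,\mathbb E_P[\eta^{s-1}]$. Under (7), $p\ge1/(1+\kappa)$ and

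$$\eta_-:=\frac r{r+\kappa}\le\eta\le\frac{\kappa r}{\kappa r+1}=:\eta_+.$$

If $D<\infty$, then

$$\sum_{j\ge1}\frac{\mathbb E_P[\eta_+^j]}j=\mathbb E_P\log(1+\kappa r)<\infty.$$

Since $b_s\le1$, it follows that $D^{[J]}\to D$ as $J\to\infty$, uniformly under (7). The numerators in this series are nonincreasing. Summing over $\sqrt J\le j<J$ therefore shows that $a_J\log J\to0$, again uniformly.

If $D=\infty$, then $\sum_j\mathbb E_P[\eta_-^j]/j=\mathbb E_P\log(1+r/\kappa)=\infty$. Hence $D^{[J]}\to\infty$ uniformly.

*Step 2: Lower limit.* Apply Lemmas 5 and 6 with $N^{-3}$ in place of $\delta$. There are fewer than $N$ pairs $(n,m)$ with sum $N$. By the Borel–Cantelli lemma, almost surely $G$ holds for all but finitely many pairs. For some $\gamma\in(0,1/2)$, the corresponding $\varepsilon$ is at most $N^{-2\gamma}$ for large $N$.

Fix $J$ and take $\sigma=\sigma_{\rm NN}$. By Lemma 4c), the right side of (24) tends to zero almost surely. Letting $J\to\infty$ and using Step 1 gives $\liminf\hat D(\mathcal T)\ge D$.

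For each fixed $s$, the differences $u_s-\underline u_s$ and $v_s-\underline v_s$ tend to zero. Truncating (13) at $J$ and using (26) therefore gives $\liminf\underline D(\mathcal T)\ge D$ as well.

*Step 3: Upper limit.* Assume that $D<\infty$, and take $J=\lceil N^\gamma\rceil$ in (23). Since $c_s\le1$, we have $\Xi_J\le2\sqrt{J\varepsilon}+J\varepsilon\to0$. Also $J\varepsilon\log N\to0$, and $a_J\log N\to0$ by Step 1. So, on $G$, both estimators are at most $D+o(1)$, where the $o(1)$ term is deterministic. This proves almost-sure convergence.

*Step 4: Mean square.* By (2) and (9),

$$-\kappa-\log\kappa\le\hat D(\sigma)\le1+\log(m+1).$$

If $D<\infty$, the complement of $G$ thus contributes $O(N^{-3}\log^2N)$ to the mean-square error. On $G$ the error is uniformly bounded by Step 3, and it tends to zero almost surely. Dominated convergence completes the proof. □

### F. Proof of Theorem 5

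Here $C$ denotes constants depending only on $\alpha,B,\kappa$. Since $1-\eta\ge1/(1+\kappa r)$,

$$\eta^{s-1}\le\exp\left(-\frac{s-1}{1+\kappa r}\right)\le C\left(\frac{1+\kappa r}{s-1}\right)^\alpha.$$

Hence $a_s\le Cs^{-\alpha}$. Similarly, $b_s=q\,\mathbb E_Q[(1-\eta)^{s-1}]\le Cs^{-\alpha}$, because $\eta\ge1/(1+\kappa/r)$. As $\alpha>4$, we have $\sum_{s\ge2}s\sqrt{c_s}\le C$.

Take $J=\lceil\varepsilon^{-1/5}\rceil$. Since $1/N\le\varepsilon<1$, this lies between 2 and $N$. Then

$$\Xi_J\le C\sqrt\varepsilon,\qquad J^2\sqrt\varepsilon\le4,\qquad (D-D^{[J]})+c_J+J\varepsilon+\frac1m\le C\varepsilon^{4/5}.$$

The assumption $\log N\le\varepsilon^{-1/4}$ gives $\varepsilon^{4/5}\log N\le\sqrt\varepsilon$. By Lemma 6, on $G$ every $\sigma\in\mathcal T$ satisfies

$$-C\big(\mathcal E(\sigma)+\sqrt\varepsilon\big)\le\hat D(\sigma)-D\le C\sqrt\varepsilon.$$

Taking the maximum over $\mathcal T$ proves (15). □

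### G. Proof of Theorem 6

An invertible affine map of the data permutes the pseudometrics $\|A(x-y)\|$. It therefore leaves the family $\mathcal T=\{\sigma_A\}$, and hence the estimator, unchanged.

Given $W$, the tour $\sigma_A$ is determined by the signs of the quantities

$$\|A(W_i-W_j)\|^2-\|A(W_i-W_l)\|^2.$$

These are at most $N^3$ linear forms in the $d^2$ entries of $A^{\mathsf T}A$. In particular, the set of $W$ for which a given tour belongs to $\mathcal T$ is semialgebraic, and so it is measurable.

Let $\Phi(t,v)$ be the largest number of sign vectors in $\{-,0,+\}^t$ realized by $t$ linear forms in $v$ variables. A new nonzero form splits a cell only if its kernel meets that cell, and then into at most three parts. Thus

$$\Phi(t,v)\le\Phi(t-1,v)+2\Phi(t-1,v-1),$$

and $\Phi(t,v)\le(2t+1)^v$ by induction. We may therefore take $M=N^{5d^2}$. Since $\mathcal T$ contains the Euclidean NN tour, Theorem 4b) gives consistency.

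With $\delta=1/N$ we have $\varepsilon\le11d^2(\log N)/N\le(\log N)^{-4}$, so Theorem 5 applies. It remains to bound $\mathcal E(\sigma_A)$ for the matrix $A$ in the hypothesis. If $R=0$, it is zero. Otherwise the points $AW_i$ lie in a $k$-dimensional ball of radius $R$. For $h\le R$, the volume bound covers them by at most $(1+4R/h)^k\le(5R/h)^k$ sets of diameter at most $h$. For $R\le h\le5R$, one set suffices. Lemma 4b) gives $\mathcal E(\sigma_A)\le25R^{2\beta}\tau_N$, and (17) follows from (15). □
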